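# Lévy flights and sub-Gaussian tails in quantum critical diffusion with finite-range Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time-averaged density correlation function at a fixed energy for lattice Hamiltonians with bounded finite-range hopping and stationary, finitely dependent disorder. We prove a dichotomy for the weight beyond distance $Kt^{1/d}$, maximized over times $t\ge1$. For large $K$ it is either exponentially small, or at least a universal multiple of $K^{-d}$, the Lévy tail of critical long-range models. Consequently, if the density of states is bounded and one moment of order greater than $d$ obeys the critical scaling bound, then all moments do. A nonnegative scaling function, if it exists, then has the sub-Gaussian tail of a random walk on a fractal. We also show that finite range alone does not forbid Lévy flights. For a nearest-neighbor model with Cauchy impurities in $d\ge3$, at one energy and weak coupling, the weight beyond $r$ is at most $Ct/r^d$, while at large times the density is at least $t^{1-\epsilon}/r^{2d}$ for $t^{1/d}\le r\le ct^{1/2}$. Here $\epsilon$ tends to zero with the coupling. We do not decide which alternative holds at the transition of the standard Anderson model.

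## I. Introduction

At a mobility edge a wave packet is expected to spread over a distance $t^{1/d}$ and to approach a self-similar shape $r^{-d}S(r^d/t)$ [1,2]. The center of this shape is governed by multifractality. Its tail is less well understood. Cold-atom measurements agree with the form $\exp(-cr^{3/2}/t^{1/2})$ given in $d=3$ by the self-consistent theory of localization [3], and simulations also find rapidly decaying tails [4].

Kravtsov, Yevtushenko, Snajberk and Cuevas [1] found that critical Hamiltonians with hopping $r^{-d}$ have instead the power-law tail $t/r^{2d}$, which they called Lévy flights. They asked whether power-law tails can also occur for short-range Hamiltonians. Locality suggests that they cannot. The growing anomalous dimensions of high-gradient operators in the sigma model [5] suggest that they might. In this paper we determine what locality does imply.

Let $H$ be a random self-adjoint operator on $\ell^2(\mathbb Z^d;\mathbb C^N)$, and let $|x|$ be the maximum norm. Let $T$ be the part of $H$ that connects different sites. The on-site blocks may be arbitrary Hermitian matrices. We assume:

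**(H)** $\|T\|\le1$, and $T_{xy}=0$ for $|x-y|>r_0$. The law of $H$ is translation invariant. The rows of $H$ indexed by any two sets at distance greater than $r_0$ are independent.

After a choice of energy unit, this includes the Anderson model with any single-site law. We shift the energy of interest to zero and define the density correlation function by

$$
\mathcal D(x,t)=t^{-1}\,\mathbb E\|G_{0x}\|_2^2,\qquad G=(H-i/t)^{-1}. \tag{1}
$$

Here $\|\cdot\|_2$ is the Hilbert–Schmidt norm. This is the propagator of Ref. [1] at imaginary frequency, that is, averaged over times $st$ with weight $e^{-2s}ds$. Its total mass $\mathbb E\operatorname{tr}\operatorname{Im}G_{00}$ is $\pi$ times the smoothed density of states. Put

$$
\mathcal P(r,t)=\sum_{|x|>r}\mathcal D(x,t),\qquad M_\alpha(t)=\sum_x|x|^\alpha\mathcal D(x,t),\qquad g(r,t)=\frac{r^d}{t}\,\mathcal P(r,t).
$$

For the Lévy tail $t/r^{2d}$, the dimensionless quantity $g$ is constant. Our first result says that this constant cannot be small.

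**Theorem 1.** *Assume (H) and let $z>0$. There are $\kappa,c,C>0$, depending only on $d$ and $z$, and $K_0$, depending also on $N$ and $r_0$, with the following property. If, for one $K\ge K_0$,*

$$
g(Kt^{1/z},t)\le\kappa\quad\text{for all }t\ge1, \tag{2}
$$

*then*

$$
g(r,t)\le C\exp\Big(-\frac{cr}{Kt^{1/z}}\Big)\quad\text{for all }t\ge1,\ r\ge128Kt^{1/z}. \tag{3}
$$

For the critical value $z=d$, consider the envelope $\mathcal S(K)=\sup_{t\ge1}\mathcal P(Kt^{1/d},t)$. At every energy of every model satisfying (H), the theorem gives

$$
\text{either}\quad \mathcal S(K)>\kappa K^{-d}\ \text{ for all }K\ge K_0,\qquad\text{or}\quad \mathcal S(K)\ \text{decays exponentially.} \tag{4}
$$

The scaling law of Refs. [1,2] describes the packet at time $t$ by $\mu_t$, the dilation by $t^{1/d}$ of the measure $\mu(dy)=|y|^{-d}S(|y|^d)dy$. In terms of (1) it states that

$$
\nu_t:=\sum_x\mathcal D(x,t)\,\delta_{x/t^{1/d}}\ \longrightarrow\ \int_0^\infty e^{-2s}\mu_s\,ds\quad\text{weakly as }t\to\infty. \tag{5}
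$$

**Corollary 2.** *Assume (H), $d\ge2$, and $\sup_{t\ge1}\sum_x\mathcal D(x,t)<\infty$. Suppose that $\sup_{t\ge1}t^{-\alpha/d}M_\alpha(t)<\infty$ for one $\alpha>d$. Then the following hold, with model-dependent constants.*

*(a) $\mathcal P(r,t)\le Ce^{-cr/t^{1/d}}$ for all $r\geq0$ and $t\ge1$. Hence every moment obeys the scaling bound.*

*(b) Every weak limit point of $\nu_t$ has a Fourier transform that is analytic at zero momentum.*

*(c) If (5) holds with a finite positive measure $\mu$, then*

$$
\mu_t(|x|>r)\le C\exp\big[-c\,(r^d/t)^{1/(d-1)}\big]. \tag{6}
$$

The bound on the total mass holds for the Anderson model with a bounded single-site density [6]. In $d=3$, therefore, the single bound $M_4\le Ct^{4/3}$ excludes all power-law tails and gives the exponent $3/2$ of Ref. [3] as an upper bound.

Our second result shows that the Lévy alternative in (4) occurs. Put an amplitude $\phi$ on each vertex and an amplitude $\xi$ on each edge of $\mathbb Z^d$. Let $(\nabla\phi)_j(x)=\phi(x+e_j)-\phi(x)$, and set

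$$
H=\begin{pmatrix}\nabla^*\nabla&b\nabla^*\\ b\nabla&V\end{pmatrix}. \tag{7}
$$

Here $V$ is diagonal, with independent standard Cauchy entries $v_e$. A vertex $x$ and its $d$ forward edges form one site, so $N=d+1$. Assumption (H) holds up to the energy unit.

**Theorem 3.** *Let $d\ge3$. There are $b_0,c,C>0$, depending only on $d$, such that for $0<b\le b_0$ the model (7) at energy zero has the following properties, with $\epsilon=C/\sqrt{\ln(1/b)}$.*

*(a) For all $t\ge1$ and $r>0$, we have $c\le\sum_x\mathcal D(x,t)\le C$ and $\mathcal P(r,t)\le Ct/r^d$.*

*(b) For $t\ge t_0(b,d)$ and $t^{1/d}\le|x|\le ct^{1/2}$, we have $\mathcal D(x,t)\ge t^{1-\epsilon}|x|^{-2d}$.*

*In particular, $ct^{2/d-\epsilon}\le M_2(t)\le Ct^{2/d}$ for large $t$.*

The closest rigorous precedents of Theorem 1 are the criteria by which fast power-law decay, or slow transport, implies localization [7–9]. Those produce a decay length that stays bounded as $t\to\infty$. Here the length diverges, and it must be found without even a logarithmic loss, since such a loss would say nothing about $S$. Recent work on extended states and diffusion [10] concerns the metallic phase, and Ref. [11] concerns long-range band matrices.

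The physics behind (7) is known. A gapless field mediates dipolar hopping [12], and such hopping is critical [13]. Closely related impedance networks and flat-band models were studied in Ref. [14]. We know of no earlier proof of critical subdiffusive bounds for these systems.

Section II develops the method, which is common to both theorems. Sections III and IV prove Theorem 1 and Corollary 2. Sections V–VII prove Theorem 3. Section VIII discusses what remains open.

## II. Method of decreasing absorption

The usual geometric resolvent identity loses a power of $t$ at every cut in space. We avoid this loss by lowering the absorption by a bounded factor at a time and comparing the local solutions at consecutive levels. The recursive good and bad cubes follow the pattern of multiscale analysis [7].

### A. Setting

Fix $\theta\in(0,1)$ and an integer $L_0\ge r_0$, and let $L_n=16^nL_0$. An *$n$-cube* is a set $L_na+[0,L_n)^d$ with $a\in\mathbb Z^d$. The distance between two $n$-cubes is the distance between their labels $a$, and paths of cubes have steps of length one. For a union $A$ of $n$-cubes, $A^k$ is the union of the $n$-cubes within distance $k$ of $A$. We write $\partial A=A^1\setminus A$, and $\chi_A$ for the projection onto $A$.

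Let $\Gamma_0,\dots,\Gamma_{n_*}$ be deterministic, bounded, positive and invertible operators, such that $\Gamma_n$ commutes with $\chi_q$ for every $n$-cube $q$. Assume that $\Gamma_0$ acts on-site and that

$$
\|\Gamma_0^{-1/2}T\Gamma_0^{-1/2}\|\le1,\qquad \theta\Gamma_{n-1}\le\Gamma_n\le\Gamma_{n-1}. \tag{8}
$$

In this section the first condition replaces $\|T\|\le1$ in (H). Write

$$
\mathcal H_n=H-i\Gamma_n,\quad G_n=\mathcal H_n^{-1},\quad \Delta_n=\Gamma_{n-1}-\Gamma_n,\quad \|u\|_{(n)}=\|\Gamma_n^{1/2}u\|.
$$

Since $\operatorname{Im}\langle u,\mathcal H_nu\rangle=-\|u\|_{(n)}^2$, we have

$$
\|\Gamma_n^{1/2}G_n\Gamma_n^{1/2}\|\le1. \tag{9}
$$

**Proposition 4.** *There are $\kappa_0,c,C>0$, depending only on $d,\theta$, and $L_*=L_*(d,\theta,N,r_0)$, with the following property. Suppose that $L_0\ge L_*$ and that*

$$
\mathbb E\|\chi_{q^1}\Gamma_n^{1/2}G_n\Delta_n^{1/2}\chi_{(q^2)^c}\|_2^2\le\kappa_0 \tag{10}
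$$

*for all $1\le n\le n_*$ and all $n$-cubes $q$. Then for $0\le n\le n_*$, every $n$-cube $q$, every $k\ge3$, and every $f\ne0$ supported in $q$,*

$$
\mathbb E\|\chi_q\Gamma_n^{1/2}G_n\Gamma_n^{1/2}\chi_{(q^k)^c}\|_2^2\le Ce^{-ck}, \tag{11}
$$

$$
\mathbb E\,\frac{\|\chi_{(q^k)^c}G_nf\|_{(n)}^2}{\|G_nf\|_{(n)}^2}\le Ce^{-ck}. \tag{12}
$$

### B. Local solutions

Let $\Lambda$ be a finite union of $n$-cubes. A function $u$ on the lattice is an *$n$-solution on $\Lambda$* if $\chi_\Lambda\mathcal H_nu=0$. No boundary condition is imposed. Let $R_{n,\Lambda}$ be the orthogonal projection onto the space of all vectors $\Gamma_n^{1/2}\chi_\Lambda u$ obtained from such solutions. Define

$$
B_n(A,\Lambda)=\|\chi_AR_{n,\Lambda}\|_2^2 .
$$

This depends only on the rows of $H$ indexed by $\Lambda$. For unions of $n$-cubes $A\subset\Lambda'\subset\Lambda$, and an $n$-solution $u$ on $\Lambda$,

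$$
\|\chi_Au\|_{(n)}^2\le B_n(A,\Lambda)\|\chi_\Lambda u\|_{(n)}^2,\qquad
B_n(A,\Lambda)\le B_n(A,\Lambda')\,\|\chi_{\Lambda'}R_{n,\Lambda}\|^2. \tag{13}
$$

The second inequality holds because a solution on $\Lambda$ is also one on $\Lambda'$.

Consecutive levels are related by $U=1-iG_n\Delta_n$. The resolvent identity, (8) and (9) give

$$
G_n=UG_{n-1},\qquad U^{-1}=1+iG_{n-1}\Delta_n,\qquad \|Uf\|_{(n)}\le2\theta^{-1/2}\|f\|_{(n-1)}. \tag{14}
$$

Given an $n$-solution $u$ on $\Lambda$, put

$$
w=-iG_{n-1}\Delta_n\chi_\Lambda u,\qquad\text{so that}\qquad \|w\|_{(n-1)}\le\|\chi_\Lambda u\|_{(n-1)}\le\theta^{-1/2}\|\chi_\Lambda u\|_{(n)}. \tag{15}
$$

Since $\mathcal H_{n-1}=\mathcal H_n-i\Delta_n$, the function $u-w$ is an $(n-1)$-solution on $\Lambda$.

**Lemma 5.** *For finite unions of $n$-cubes $A\subset A'\subset\Lambda$,*

$$
B_n(A,\Lambda)\le32\theta^{-2}\Big[B_{n-1}(A',\Lambda)+\|\chi_A\Gamma_n^{1/2}G_n\Delta_n^{1/2}\chi_{(A')^c}\|_2^2\Big].
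$$

*Proof.* Let $v=\chi_\Lambda u-w=U^{-1}\chi_\Lambda u$. By (15), the linear map $\Gamma_n^{1/2}\chi_\Lambda u\mapsto\Gamma_{n-1}^{1/2}v$ has norm at most $2\theta^{-1/2}$. Its values, restricted to $\Lambda$, lie in the range of $R_{n-1,\Lambda}$. Now

$$
\chi_A\Gamma_n^{1/2}u=\chi_A\Gamma_n^{1/2}U\chi_{A'}v-i\chi_A\Gamma_n^{1/2}G_n\Delta_n\chi_{(A')^c}v .
$$

Regard both terms as linear functions of $\Gamma_n^{1/2}\chi_\Lambda u$. By (14), the first has Hilbert–Schmidt norm at most $4\theta^{-1}B_{n-1}(A',\Lambda)^{1/2}$. Since $\Delta_n\le\Gamma_{n-1}$, the second has Hilbert–Schmidt norm at most $2\theta^{-1/2}\|\chi_A\Gamma_n^{1/2}G_n\Delta_n^{1/2}\chi_{(A')^c}\|_2$. ∎

### C. Cutting along good cubes

Let $\gamma\in(0,1/2]$, to be chosen below, and let $\delta=7^{-d/2}\gamma\theta/12$. An $n$-cube $q$ is *good* if both of the following hold:

- $B_n(q^1,q^3)\le\delta^2$;
- when $n\ge1$, the set $q^1$ contains no two bad $(n-1)$-cubes at distance $8$ or more.

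Otherwise $q$ is *bad*. By induction, this property depends only on the rows indexed by $q^3$. Cubes at mutual distances at least $8$ are therefore good or bad independently.

The next lemma plays the role that cutoff inequalities play for diffusion on fractals [15].

**Lemma 6.** *Let $A$ be a finite union of $n$-cubes such that every cube of $\partial A$ is good. If $u$ is an $n$-solution on $(\partial A)^3$, then*

$$
\|G_n[H,\chi_A]u\|_{(n)}\le\gamma\,\|\chi_{(\partial A)^3}u\|_{(n)}. \tag{16}
$$

*Proof.* Put $\Lambda=(\partial A)^1$. Summing the first inequality of (13) over the cubes of $\partial A$ gives $\|\chi_\Lambda u\|_{(n)}\le7^{d/2}\delta\|\chi_{(\partial A)^3}u\|_{(n)}$. So it suffices to prove

$$
\|G_n[H,\chi_A]u\|_{(n)}\le12\theta^{-1}\|\chi_\Lambda u\|_{(n)}. \tag{17}
$$

For $n=0$ we have $[H,\chi_A]=[T,\chi_A]\chi_\Lambda$, and (17) follows from (8) and (9).

Let $n\ge1$ and assume the lemma at level $n-1$. We use the identity

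$$
G_j[H,\chi_S]f=\chi_Sf-G_j\chi_S\mathcal H_jf, \tag{18}
$$

valid for any function $f$ and any finite union $S$ of $j$-cubes.

Enlarge $A$ to $A'$ by adding every bad $(n-1)$-cube that is joined to $A$ by a path of bad $(n-1)$-cubes outside $A$. Such a path starts inside a good $n$-cube of $\partial A$, so it stays within distance $7$ of its first cube. Hence $A'\setminus A$ and the level-$(n-1)$ boundary of $A'$ both lie in $\partial A$. That boundary consists of good $(n-1)$-cubes, and its $3$-neighborhood lies in $\Lambda$.

Let $m=\|\chi_\Lambda u\|_{(n-1)}$ and take $w$ from (15). Then $u-w$ is an $(n-1)$-solution on $\Lambda$, with norm at most $2m$ there. Split

$$
[H,\chi_A]u=[H,\chi_A]w-[H,\chi_{A'\setminus A}](u-w)+[H,\chi_{A'}](u-w).
$$

Apply $G_{n-1}$ and take the norm $\|\cdot\|_{(n-1)}$. By (18), the first term becomes $\chi_Aw+iG_{n-1}\Delta_n\chi_{A\cap\Lambda}u$, of norm at most $2m$. The second becomes $-\chi_{A'\setminus A}(u-w)$, of norm at most $2m$. The third has norm at most $2\gamma m$ by the induction hypothesis. The total is at most $6m$. Multiplying by $U$ and using (14) and (15) proves (17). ∎

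Under the hypothesis on $\partial A$, (16) and (18) give two screening estimates:

$$
\|\chi_Au\|_{(n)}\le\gamma\|\chi_{A^4}u\|_{(n)}\quad\text{if $u$ is an $n$-solution on }A^4, \tag{19}
$$

$$
\|\chi_{A^c}G_nf\|_{(n)}\le\gamma\|\chi_{(\partial A)^3}G_nf\|_{(n)}\quad\text{if }\operatorname{supp}f\subset A\setminus(\partial A)^3. \tag{20}
$$

### D. Proof of Proposition 4

Let $\beta_n=\sup_q\mathbb EB_n(q^1,q^3)$ and $p_n=\sup_q\mathbb P(q\text{ is bad})$, where $q$ runs over $n$-cubes.

*The initial level.* Let $u$ be a $0$-solution on $q^3$. Let $S\subset q^3$ be a box and $S'$ its enlargement by $r_0$ lattice steps. The equation $\operatorname{Im}\langle\chi_Su,\mathcal H_0u\rangle=0$ and (8) give

$$
\|\chi_Su\|_{(0)}^2\le\|\chi_Su\|_{(0)}\|\chi_{S'\setminus S}u\|_{(0)}.
$$

Each enlargement thus at least doubles the squared norm, and

$$
\beta_0\le N(3L_0)^d\,2^{-\lfloor2L_0/r_0\rfloor},\qquad p_0\le\beta_0/\delta^2. \tag{21}
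$$

*The recursion.* Let $Q$ be an $n$-cube and $q\subset Q^2$ an $(n-1)$-cube, so that $q^{11}\subset Q^3$. By (13),

$$
B_{n-1}(q,Q^3)\le B_{n-1}(q,q^3)\,\|\chi_{q^3}R_{n-1,Q^3}\|^2.
$$

The last factor is at most $1$. By (19), it is at most $\gamma^2$ when all cubes of $\partial(q^7)$ are good. That event is independent of the first factor, and it fails with probability at most $17^dp_{n-1}$. Sum over the $80^d$ choices of $q$, and apply Lemma 5 and (10):

$$
\beta_n\le32\theta^{-2}\big[80^d(\gamma^2+17^dp_{n-1})\beta_{n-1}+\kappa_0\big].
$$

The definition of a good cube gives

$$
p_n\le\beta_n/\delta^2+48^{2d}p_{n-1}^2.
$$

Choose $\gamma$ and $p$, depending only on $d,\theta$, such that

$$
32\theta^{-2}80^d(\gamma^2+17^dp)\le\tfrac12,\qquad48^{2d}p\le\tfrac12,\qquad2\cdot3^d\,p^{15^{-d}/2}\le e^{-1}.
$$

Put $\beta=p\delta^2/2$ and $\kappa_0=\theta^2\beta/64$. By (21), $\beta_0\le\beta$ once $L_0$ is large. Induction then gives $\beta_n\le\beta$ and $p_n\le p$ for all $n\le n_*$.

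*Exponential decay.* Fix an $n$-cube $q$. Any $k/2$ cubes contain at least $15^{-d}k/2$ cubes at mutual distances at least $8$. So the probability that some self-avoiding path of $k$ cubes from $q$ contains at least $k/2$ bad cubes is at most

$$
(2\cdot3^d)^k\,p^{15^{-d}k/2}\le e^{-k}. \tag{22}
$$

In particular, all bad clusters are almost surely finite.

Let $A_0=q^3$. Obtain $A_{j+1}$ from $A_j^4$ by adding all bad cubes joined to it by bad paths outside it. For $j\ge1$ the boundary $\partial A_j$ is good, and $(\partial A_j)^3\subset A_{j-1}^c$. Let $J$ be the number of $j\ge1$ with $A_j^4\subset q^k$. It depends only on the status of cubes outside $q^7$, so it is independent of $B_n(q,q^3)$.

Every cube of $A_j^4$ is joined to $q$ by a path with at most $4j+8$ good cubes. If $k\ge40$ and $J<k/20$, take $j=J+1$ and erase loops. This produces a path of the kind counted in (22). Hence $\mathbb E\gamma^{2J}\le Ce^{-ck}$.

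Iterating (20) bounds the ratio in (12) by $\gamma^{2J}$, which proves (12).

Iterating (19) and using (9) shows that $\chi_{q^3}\Gamma_n^{1/2}G_n\Gamma_n^{1/2}\chi_{(q^k)^c}$ has operator norm at most $\gamma^J$. Its range lies in that of $R_{n,q^3}$. The squared norm in (11) is therefore at most $B_n(q,q^3)\gamma^{2J}$, and independence proves (11). ∎

## III. Density correlation function at imaginary frequency

*Proof of Theorem 1.* Set $\theta=16^{-z}$ and $L_0=\lceil K\rceil$, with $K_0=\max(L_*,r_0,1)$. Given $t\ge1$, write $t=16^{zn_*}t_0$ with $16^{-z}<t_0\le1$. Put $t_n=16^{zn}t_0$ and $\Gamma_n=1/t_n$. Then (8) holds, $t_n>1$ for $n\ge1$, and

$$
L_n/32\le Kt_n^{1/z}\le L_n.
$$

Points of $q^1$ and $(q^2)^c$ are more than $L_n$ apart, and $\Delta_n\le\theta^{-1}/t_n$. By translation invariance, the left side of (10) is at most

$$
\theta^{-1}(3L_n)^d\,t_n^{-1}\,\mathcal P(L_n,t_n)\le\theta^{-1}96^d\,g(Kt_n^{1/z},t_n).
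$$

So (2) implies (10) if $\kappa=96^{-d}\theta\kappa_0$.

Let $L=L_{n_*}$. If $x\in q$ and $|y-x|>(k+1)L$, then $y\notin q^k$. Thus (11) gives

$$
L^dt^{-1}\mathcal P\big((k+1)L,t\big)\le Ce^{-ck}\qquad(k\ge3).
$$

Taking $k=\lfloor r/L\rfloor-1$ and using $L\le32Kt^{1/z}$ proves (3). ∎

The theorem also restricts multiscaling without any scaling hypothesis. Let

$$
\zeta(\alpha)=\limsup_{t\to\infty}\frac{\ln M_\alpha(t)}{\ln t},\qquad \sigma=\limsup_{\alpha\to\infty}\frac{\zeta(\alpha)}{\alpha}.
$$

Under (H), if $\sigma>0$, then

$$
\zeta(\alpha)\ge1+\sigma(\alpha-d)\qquad\text{for every }\alpha>d. \tag{23}
$$

Indeed, suppose (23) fails. Then $M_\alpha(t)\le Ct^{1+(\alpha-d)/z}$ for all $t\ge1$ and some $z$ with $0<1/z<\sigma$; bounded ranges of $t$ are covered by the Combes–Thomas estimate [16]. Markov's inequality gives $g(Kt^{1/z},t)\le CK^{d-\alpha}$, so (3) holds for large $K$. The total mass is at most $Nt$, and hence $M_{\alpha'}(t)\le C_{\alpha'}t^{1+\alpha'/z}$ for every $\alpha'>0$. This gives $\sigma\le1/z$, a contradiction.

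Thus any excess $\sigma>1/d$ in very high moments is already visible at every order above $d$.

## IV. Time domain and comparison with random walks on fractals

*Proof of Corollary 2.* Markov's inequality gives $g(Kt^{1/d},t)\le CK^{d-\alpha}$. So Theorem 1 applies with $z=d$ and large $K$. Together with the bound on the total mass, it proves (a).

By (a), every weak limit point $\nu$ of $\nu_t$ satisfies $\nu(|y|>R)\le Ce^{-cR}$. This proves (b).

Under (5), keep only the times larger than $s$ in the integral. By positivity,

$$
\tfrac12e^{-2s}\mu(|y|>R)\le\nu(|y|>Rs^{1/d})\le Ce^{-cRs^{1/d}}.
$$

Choose $s=(cR/4)^{d/(d-1)}$, so that $cRs^{1/d}=4s$. Then $\mu(|y|>R)\le2Ce^{-2s}$. Setting $R=r/t^{1/d}$ proves (c). ∎

The right side of (6) is the tail of Brownian motion on a fractal [17], with the walk dimension replaced by $d$. Reference [1] found this same replacement in the multifractal region and in the power-law tail. Under the hypotheses of Corollary 2 it extends, as an upper bound, to the stretched-exponential tail. The classical proof chains exit times by the Markov property. In the quantum problem Lemma 6 takes its place.

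## V. Critical subdiffusion in a nearest-neighbor model

From now on $H$ is given by (7), with $d\ge3$, $b\le1/2$ and $\eta=1/t\le1$. Let $P$ be the projection onto the edge amplitudes. Constants depend only on $d$ unless marked otherwise.

### A. The disorder average

For a deterministic, bounded, finite-range $\Gamma\ge\eta$, let $G_\Gamma=(H-i\Gamma)^{-1}$. A bar means that every $v_e$ is replaced by $-i$.

A matrix element $F$ of $G_\Gamma$ is bounded and analytic in each $v_e$ in the lower half-plane. By the Combes–Thomas estimate, it is a uniform limit of such functions of finitely many variables. The Cauchy law is harmonic measure seen from $-i$. Therefore

$$
\mathbb EF=\bar F,\qquad\mathbb E\ln|F|\ge\ln|\bar F|. \tag{24}
$$

The first relation is Lloyd's [18]. The use of the second follows Herman [19].

We have $\operatorname{Im}G_\Gamma=G_\Gamma^*\Gamma G_\Gamma$ and $\operatorname{Im}\bar G_\Gamma=\bar G_\Gamma^*(\Gamma+P)\bar G_\Gamma$. Together with (24), these give the exact variance

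$$
\mathbb E\|\Gamma^{1/2}(G_\Gamma-\bar G_\Gamma)f\|^2=\|P\bar G_\Gamma f\|^2. \tag{25}
$$

For $\Gamma=\eta$, eliminating the vertices gives

$$
P\bar GP=-\frac1a+\frac{b^2}{a(a+b^2)}\,\nabla(\nabla^*\nabla-\omega)^{-1}\nabla^*,\qquad a=i(1+\eta),\quad\omega=\frac{i\eta a}{a+b^2}. \tag{26}
$$

Here $\operatorname{Re}\omega\le0$ and $|\omega|\le\eta$, so the second term has norm at most $b^2$.

### B. The absorbers

Let $\ell_j=16^j$. Let $\Pi_j$ average the vertex amplitudes over the blocks of the grid of side $\ell_j$, and vanish on edge amplitudes. With $\theta=16^{-d-1}$, put

$$
W_n=3d\Big[\ell_n^{-d}(1\oplus b^2)+\sum_{j=1}^n\theta^{n-j}\ell_j^{-2}\Pi_j\Big],\qquad\Gamma_n=\eta+W_n. \tag{27}
$$

Block-averaging terms of this type come from the block-spin renormalization group [20].

Since $\Pi_n\le\Pi_{n-1}$, we have $\theta W_{n-1}\le W_n\le(16^{-d}+16^{-2})W_{n-1}$. Also $\|\Gamma_0^{-1/2}T\Gamma_0^{-1/2}\|\le(2d+\sqrt d)/(3d)$. So (8) holds.

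Write $W_n=\sum_fc_f|f\rangle\langle f|$ as a sum over *elementary sources*. These are the vectors $b\delta_e$, and the vertex functions $\ell_j^{-1-d/2}\mathbf 1_\Box$ for blocks $\Box$ of side $\ell_j$, $0\le j\le n$. Since $16^d\theta<1$, the weights $c_f$ in one $n$-cube add up to at most $CL_0^d$.

**Lemma 7.** *Let $f$ be an elementary source of $W_n$. Let $\Gamma$ be $\eta$ or any $\Gamma_{n'}$. Then*

$$
\|\Gamma^{1/2}\bar G_\Gamma f\|\le C,\qquad\|P\bar G_\Gamma f\|\le Cb.
$$

*Moreover, if $S$ is a union of $n$-cubes at lattice distance $D$ from the support of $f$, then $\|\chi_S\bar G_nf\|_{(n)}\le Ce^{-cD/\ell_n}$. The constants do not depend on $L_0$.*

*Proof.* For $u=(\phi,\xi)$, let $\mathcal E(u)=\|\nabla\phi\|^2+\|\xi\|^2+\|\Gamma^{1/2}u\|^2$. Since $b\le1/2$,

$$
(\operatorname{Re}-\operatorname{Im})\langle u,(\bar H-i\Gamma)u\rangle\ge\tfrac12\mathcal E(u). \tag{28}
$$

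A vertex source has norm one in $\ell^{2d/(d+2)}$. The Sobolev inequality thus gives $|\langle u,f\rangle|\le C\mathcal E(u)^{1/2}$, and the same bound is clear for an edge source. Hence $\mathcal E(\bar G_\Gamma f)\le C$. The edge equation then gives $\|\xi\|\le b\|\nabla\phi\|+\|Pf\|\le Cb$.

Now let $\Gamma=\Gamma_n$. The Poincaré inequality on blocks gives $\ell_n^{-2}\|\phi\|^2\le C\mathcal E(u)$. Conjugate by $e^\varphi$, where

$$
\varphi(x)=c\min\{\operatorname{dist}(x,\operatorname{supp}f),D\}/\ell_n.
$$

In operator norm this changes $\nabla$ and $\nabla^*$ by $O(c/\ell_n)$, and $\Pi_j$ by $O(c\ell_j/\ell_n)$. So the vertex part of $W_n$ changes by $O(c\ell_n^{-2})$, and the form in (28) changes by at most $Cc\,\mathcal E(u)$. For small $c$ we obtain $\mathcal E(e^\varphi\bar G_nf)\le C$.

Finally, $\Gamma_n$ is bounded above by the on-site operator $\eta+C(\ell_n^{-2}\oplus1)$, whose form is at most $C\mathcal E$. This proves the decay. ∎

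Summing (25) and Lemma 7 over the sources in an $n$-cube $q$ gives

$$
\mathbb E\|\Gamma^{1/2}(G_\Gamma-\bar G_\Gamma)W_n^{1/2}\chi_q\|_2^2\le Cb^2L_0^d,\qquad
\mathbb E\|\Gamma^{1/2}G_\Gamma W_n^{1/2}\chi_q\|_2^2\le CL_0^d. \tag{29}
$$

When $\Gamma$ is $\eta$ or $\Gamma_n$, the laws of these operators are invariant under shifts by $L_n\mathbb Z^d$. The factor $\chi_q$ may then be moved to the left without changing the expectations.

Now split $G_n$ into its mean and its fluctuation, and use $\Delta_n\le\theta^{-1}W_n$. Lemma 7 and (29) bound the left side of (10) by

$$
CL_0^d\,(e^{-cL_0}+b^2).
$$

Fix $L_0$ large and then $b_0$ small. Proposition 4 now applies at every level, uniformly in $\eta$.

### C. Proof of Theorem 3(a)

The resolvent identity gives

$$
\eta G=\eta G_n-i\,(\eta^{1/2}GW_n^{1/2})(W_n^{1/2}G_n\eta^{1/2}).
$$

The last factor is a contraction by (9). Hence (11) and (29) give, for every $n$,

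$$
\eta L_n^d\,\mathcal P(4L_n,t)\le\mathbb E\|\chi_q\,\eta G\,\chi_{(q^3)^c}\|_2^2\le C.
$$

This proves $\mathcal P(r,t)\le Ct/r^d$ for $r\ge4L_0$.

The total mass equals $\operatorname{tr}\operatorname{Im}\bar G_{00}$. Each edge contributes $(1+\eta)^{-1}+O(b^2)$ by (26). The vertex contributes a nonnegative amount, which is bounded by Lemma 7. This proves the bounds on the mass and covers $r<4L_0$. ∎

## VI. Typical local density of states

The mean of $\operatorname{Im}G_{ee}$ is of order one. We show that its typical value is close to $1/t$, as expected for strongly multifractal states.

We use a standard consequence of dyadic decomposition. If a symbol on the torus is smooth away from $k=0$, and its derivatives of order $j$ are $O(|k|^{s-j})$ for all $j$, with $s>-d$, then its kernel is $O((1+|x|)^{-d-s})$. We say that such a symbol has order $s$.

**Lemma 8.** *For $b\le b_0$ and $t\geq b^{-2}$, with $\epsilon_0=C/\ln(1/b)$,*

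$$
\mathbb E\ln\operatorname{Im}G_{ee}\le-(1-\epsilon_0)\ln t+C_b.
$$

*Proof.* Let $e$ belong to site $0$, and let $q_0$ be the $n$-cube containing that site. Put $u_n=G_n\delta_e$ and $y_n=\|u_n\|_{(n)}$. For $n$-cubes $q$, define

$$
s_q=\|\chi_qu_n\|_{(n)}/y_n,\qquad Z=\sum_q\big(1+\operatorname{dist}(q,q_0)\big)s_q\ge1.
$$

By (12), $\mathbb Es_q^2\le Ce^{-c\operatorname{dist}(q,q_0)}$, and so $\mathbb EZ\le C$.

Let $n'=n+m$ satisfy $\eta\le b^2\ell_{n'}^{-d}$. Then $\Gamma_j\le2W_j$ for all $j\le n'$. Put $F=\Gamma_nu_n$. The identity $u_{n'}=u_n-iG_{n'}(\Gamma_n-\Gamma_{n'})u_n$ and (9) give

$$
y_{n'}\le2\|u_n\|_{(n')}+\|\bar G_{n'}F\|_{(n')}+\|(G_{n'}-\bar G_{n'})F\|_{(n')}. \tag{30}
$$

*The first term.* We have

$$
W_{n'}\le16^{-md}W_n+3d\sum_{n<j\le n'}\theta^{n'-j}\ell_j^{-2}\Pi_j.
$$

Since $\Gamma_n\ge\ell_n^{-2}\Pi_n$, for $j>n$ we have

$$
\|\Pi_ju_n\|\le\ell_j^{-d/2}\|\Pi_nu_n\|_{\ell^1}\le C\ell_j^{-d/2}\ell_n^{1+d/2}Zy_n.
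$$

Summing over $j$ gives $\|u_n\|_{(n')}\le C16^{-md/2}Zy_n$.

*The second term.* Write $F=(F_{\rm v},F_{\rm e})$ for the vertex and edge parts. We have $\Gamma_n\le C(\ell_n^{-2}\oplus\ell_n^{-d})$. Cauchy–Schwarz on each cube therefore gives

$$
\sum_x|x|\,|F_{\rm v}(x)|+\|F_{\rm e}\|_{\ell^1}\le C\ell_n^{d/2}Zy_n. \tag{31}
$$

Since $Z<\infty$, the function $u_n=(\phi,\xi)$ is summable. Its vertex equation is $\nabla^*(\nabla\phi+b\xi)=iF_{\rm v}$, so $\sum_xF_{\rm v}(x)=0$. Join each $x$ to $0$ by a shortest lattice path. This expresses $F$ as a combination of the sources $(\nabla^*\delta_{e'},0)$ and $(0,\delta_{e'})$. By (31), the moduli of the coefficients add up to at most $C\ell_n^{d/2}Zy_n$.

Let $\psi=(\nabla^*\nabla)^{-1}\nabla^*\delta_{e'}$. The two sources equal $\bar H\Psi$ and $\bar H\Psi'$, where

$$
\Psi=(1-ib^2)^{-1}(\psi,-ib\nabla\psi),\qquad\Psi'=(0,i\delta_{e'})-ib\Psi.
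$$

The symbol of $(\nabla^*\nabla)^{-1}\nabla^*$ has order $-1$, so $|\psi(x)|\le C(1+\operatorname{dist}(x,e'))^{1-d}$. As $d\ge3$, this gives $\|\Pi_j\psi\|^2\le C\ell_j^{2-d}$ for all $j\ge0$. By (27), both $\Psi$ and $\Psi'$ have $(n')$-norm at most $C\ell_{n'}^{-d/2}$.

Moreover, $\bar G_{n'}\bar H=1+i\bar G_{n'}\Gamma_{n'}$ increases this norm by a factor of at most two. Hence $\|\bar G_{n'}F\|_{(n')}\le C16^{-md/2}Zy_n$.

*The third term.* It is at most

$$
y_n\sum_qs_q\,\|\Gamma_{n'}^{1/2}(G_{n'}-\bar G_{n'})\Gamma_n^{1/2}\chi_q\|_2.
$$

By (29) and Cauchy–Schwarz, the sum has expectation at most $Cb$.

Combining the three bounds in (30), we obtain

$$
\mathbb E(y_{n+m}/y_n)\le C(16^{-md/2}+b).
$$

Take the largest $m$ with $16^{-md/2}\ge b$; it is positive if $b_0$ is small. Jensen's inequality gives $\mathbb E\ln(y_{n+m}^2/y_n^2)\le-md\ln16+C$. Now let $n$ be the largest multiple of $m$ with $\eta\le b^2\ell_n^{-d}$. Summing the increments, and using $y_0\le1/b$, gives

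$$
\mathbb E\ln y_n^2\le-(1-C/m)\ln t+C_b.
$$

Finally, $G\delta_e=u_n-iGW_nu_n$, so

$$
(\operatorname{Im}G_{ee})^{1/2}=\eta^{1/2}\|G\delta_e\|\le y_n\Big(1+\sum_qs_q\|\eta^{1/2}GW_n^{1/2}\chi_q\|_2\Big).
$$

The bracket has bounded expectation by (29). One more use of Jensen's inequality completes the proof. ∎

## VII. Lévy flights from resonant pairs

In Ref. [1] the Lévy tail is traced to resonances between two distant sites. We use the same mechanism, but keep the exact self-energy produced by the rest of the system.

*Proof of Theorem 3(b).* Let $t^{1/d}\le|x|\le ct^{1/2}$, with $t$ large.

*The mean amplitude.* Near $k=0$, the symbol of $\nabla(\nabla^*\nabla)^{-1}\nabla^*$ equals $k_ik_j/(k\cdot k)$ plus a symbol of order $1$. Its kernel is therefore

$$
c_d\,\frac{\delta_{ij}-d\,\hat x_i\hat x_j}{(x\cdot x)^{d/2}}+O(|x|^{-d-1}),\qquad c_d\ne0,
$$

where $\hat x$ is the Euclidean unit vector along $x$. Inserting $\omega$, as in (26), changes the symbol by $\eta$ times a symbol of order $-2$, uniformly in $\eta$. So it changes the kernel by $O(\eta|x|^{2-d})$. If $c$ is small, there are thus edges $e$ at site $0$ and $e'$ at site $x$ with

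$$
|\bar G_{ee'}|\ge cb^2|x|^{-d}. \tag{32}
$$

*The self-energy.* Let $\mathbf G$ be the $2\times2$ block of $G$ on $e,e'$. The Schur formula gives

$$
\mathbf G^{-1}=\operatorname{diag}(v_e,v_{e'})-\Sigma.
$$

The matrix $\Sigma$ is symmetric, is independent of $v_e$ and $v_{e'}$, and satisfies $\operatorname{Im}\Sigma\ge\eta$. The entries of $\Sigma-i\eta$ are matrix elements of the resolvent with these two edges removed, so (24) applies to them. By (26) and (32), the mean $\bar\Sigma=-i-\bar{\mathbf G}^{-1}$ is bounded, and

$$
|\bar\Sigma_{12}|\ge h_0:=cb^2|x|^{-d}.
$$

For a unit vector $f$, the function $X=-i\langle f,\Sigma f\rangle$ has real part at least $\eta$. Its square root is again analytic and obeys the mean-value formula. Hence $\mathbb E|X|^{1/2}\le\sqrt2\operatorname{Re}\mathbb EX^{1/2}\le C$. By polarization,

$$
\mathbb E\|\Sigma\|^{1/2}\le C,\qquad\text{and so}\qquad\mathbb E\ln^+\|\mathbf G^{-1}\|\le C. \tag{33}
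$$

*Three events.* Put $\epsilon_1=3\sqrt{d\epsilon_0}$. We may assume $\epsilon_1<1$.

First, let $A=-\ln h_0\le(d/2)\ln t+C_b$. By (24) and (33), the negative part of $\ln|\Sigma_{12}|$ has mean at most $A+C$. Markov's inequality gives, for large $t$,

$$
\mathbb P\big(|\Sigma_{12}|\ge t^{-\epsilon_1}h_0\big)\ge1-\frac{A+C}{A+\epsilon_1\ln t}\ge\frac{\epsilon_1}d. \tag{34}
$$

Second, put $Y_e=t\|\mathbf G^{-1}\|^2\operatorname{Im}G_{ee}$, and define $Y_{e'}$ in the same way. Both are at least one, because $\operatorname{Im}G_{ee}\ge\eta\|\mathbf G\delta_e\|^2$. The identity $\operatorname{Im}\Sigma=\mathbf G^{-1}(\operatorname{Im}\mathbf G)(\mathbf G^{-1})^*$ gives

$$
1\le t\operatorname{tr}\operatorname{Im}\Sigma\le Y_e+Y_{e'}\le2Y_eY_{e'}.
$$

By Lemma 8 and (33), $\mathbb E\ln(t\operatorname{tr}\operatorname{Im}\Sigma)\le2\epsilon_0\ln t+C_b$. Hence, for large $t$,

$$
\mathbb P\big(\operatorname{tr}\operatorname{Im}\Sigma>t^{-1+\epsilon_1}\big)\le\frac{3\epsilon_0}{\epsilon_1}=\frac{\epsilon_1}{3d}. \tag{35}
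$$

Third, by (33) there is $C_b$ with $\mathbb P(\|\Sigma\|>C_b)\le\epsilon_1/(3d)$.

With probability at least $\epsilon_1/(3d)$, we therefore have simultaneously

$$
|\Sigma_{12}|\ge t^{-\epsilon_1}h_0,\qquad\operatorname{tr}\operatorname{Im}\Sigma\le t^{-1+\epsilon_1},\qquad\|\Sigma\|\le C_b.
$$

*The resonance.* Condition on such a $\Sigma$, and let $s=\max(|\Sigma_{12}|,t^{-1+\epsilon_1})$. With conditional probability at least $c_bs^2$, the potentials $v_e$ and $v_{e'}$ lie within $s$ of $\operatorname{Re}\Sigma_{11}$ and $\operatorname{Re}\Sigma_{22}$, respectively. In that case $|\det\mathbf G^{-1}|\le3s^2$, so $|G_{ee'}|\ge|\Sigma_{12}|/(3s^2)$. It follows that

$$
\mathbb E|G_{ee'}|^2\ge c_b\min\big(1,\ t^{2-4\epsilon_1}h_0^2\big)\ge c_b'\,t^{2-4\epsilon_1}|x|^{-2d}.
$$

The last step uses $|x|^d\ge t$. Dividing by $t$ proves (b) with $\epsilon=5\epsilon_1$.

For the upper bound on $M_2$, integrate $\mathcal P(r,t)\le C\min(1,t/r^d)$ against $2r\,dr$. For the lower bound, sum (b) over $t^{1/d}\le|x|\le2t^{1/d}$. ∎

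## VIII. Conclusion

The results can be summarized as follows.

**(i)** For Hamiltonians satisfying (H), the Lévy law $t/r^{2d}$ is a threshold. If the critical envelope $\mathcal S(K)$ falls below a universal multiple of $K^{-d}$ at one large $K$, it decays exponentially. No power between these two behaviors is possible. The argument does not use the symmetry class or any fractal dimension.

**(ii)** When the density of states is bounded, the critical bound on one moment of order above $d$ controls all moments. It removes every non-analytic power of the momentum from the scaling limit, and it gives the sub-Gaussian tail (6) for a nonnegative scaling function.

**(iii)** Finite range does not by itself exclude Lévy flights. At energy zero and weak coupling, the nearest-neighbor model (7) is subdiffusive and has the tail $t/r^{2d}$ for $t^{1/d}\le r\le ct^{1/2}$. The upper bound on the integrated tail has exactly this form. The lower bounds lose a factor $t^{\epsilon}$, which we have not removed.

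For the three-dimensional Anderson transition, the question of Ref. [1] is reduced but not closed. High-gradient operators cannot produce a power-law tail that leaves the fourth moment intact. Either $M_4(t)/t^{4/3}$ is unbounded, or there are no Lévy flights of any exponent. Scaling theory predicts that this ratio is bounded, but we have not proved it. Our hypotheses are also uniform in time: weak convergence in (5) alone is not enough for the argument.
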